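# A Nearly Tight Size–Accuracy Tradeoff for Linearly Constrained Models of Markovian Network Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex program for multi-commodity Markovian network equilibrium contains one copy of the network for each ending time. We ask how much smaller it can be made if its optimal value may be off by $\epsilon$ per player and time step, for costs bounded by one. Consider horizon $T$, $S$ states, $A\ge2$ actions and at most $m$ ending times, and let $N=TSA$. Rounding the ending times gives a model with at most $N\min\{m,\lceil1/\epsilon\rceil\}$ linear inequalities. We prove that this is nearly optimal in the worst case. For every fixed $\gamma>0$, if $T$, $S$ and $1/\epsilon$ exceed a suitable power of $\log N$, then there is a network for which every model with linear, cost-independent constraints needs $N^{1-\gamma}\min\{m,1/\epsilon\}$ inequalities. The bound is unconditional and the network is explicit. The proof rests on a direct sum bound for nonnegative rank that tolerates error in the average of the summands.

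*Key words:* Wardrop equilibrium, Markov decision process, extended formulation, nonnegative rank

## 1 Introduction

Network equilibrium models predict how selfish users spread over a congested network. Much of their practical value comes from a convex program whose constraints describe the network and whose objective describes the costs [1]. The same constraints can then be reused as the costs change, for instance in the design of tolls.

Calderone and Sastry [3] carried this approach over to users who solve a Markov decision process (MDP). Yu, Calderone, Li, Ratliff and Açıkmeşe [19] then allowed users to have different ending times, as ride-sharing drivers on different shifts do. Their program treats each ending time as a commodity. It can therefore be about $T$ times larger than the single-commodity program, and the same factor appears in their arithmetic complexity bounds [19, Thms. 3 and 4].

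Equilibria, however, are rarely needed exactly. This raises two questions: a) how much of the extra factor can be removed at a given accuracy, and b) whether a well-chosen set of auxiliary variables can do better than merging similar commodities. We answer them with the following contributions.

1. We determine the worst-case size of an $\epsilon$-accurate model with linear, cost-independent constraints. Up to a factor $N^\gamma$, it is $N\min\{m,1/\epsilon\}$, provided that $A\ge2$ and that $T$, $S$ and $1/\epsilon$ are at least polylogarithmic in $N$. Rounding the ending times attains this size.
2. We prove a nearly tight lower bound on the approximate nonnegative rank of an average of $K$ copies of an explicit low-rank matrix. The bound is linear in $K$ even though the permitted error does not shrink with $K$.

We know of no published lower bound on the size of such equilibrium models. The closest work concerns extended formulations. Yannakakis [18] related their size to nonnegative rank, and [2] extended the relation to approximations. Lifting arguments give strong lower bounds for constraint satisfaction problems [4, 9]. These lose a constant factor in the exponent, which would erase the gap between $T$ and $T^2$.

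Kwan, Sauermann and Zhao [10] obtained a tight exponent for exact formulations: there are $n$-vertex polytopes of dimension $n^{o(1)}$ that need $n^{1-o(1)}$ inequalities. For Cartesian products, exact formulation size is additive when one factor is a pyramid [17], but not in general [11]. Our problem requires a tight exponent and near-additivity together, under an error large enough to corrupt many factors completely.

Section 2 reviews the equilibrium problem. Section 3 states the tradeoff, and Section 4 presents the ingredients of the lower bound. Section 5 gives two classes of networks that admit smaller models, and Section 6 concludes. Proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$. For a tensor $Y$, $\|Y\|_1$ is the sum of the absolute values of its entries. For a function $f$ on a finite set and $p>1$, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. Expectations are uniform unless a subscript says otherwise.

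## 2 Preliminaries and background

An *instance* consists of a horizon $T$, states $[S]$, actions $[A]$, transition probabilities $P_{sas'}$, a set of ending times $\mathbb T\subseteq[T]$ containing $T$, and demands $p^\tau_{ts}\ge0$. Here $p^\tau_{ts}$ is the mass of players who enter state $s$ at time $t\le\tau$ and leave after time $\tau$. We normalize the total mass to one and put $N=TSA$.

The flow of commodity $\tau\in\mathbb T$ satisfies

$$
\sum_a y^\tau_{tsa}=p^\tau_{ts}+\sum_{s',a}P_{s'as}\,y^\tau_{t-1,s'a},\qquad y^\tau_{tsa}\ge0,\qquad t\in[\tau], \tag{1}
$$

where $y^\tau_0=0$. The solutions of (1) are the flows generated by randomized Markov policies, and a linear function of them is minimized by a deterministic policy [14].

Let $Q\subseteq[0,1]^N$ be the polytope of aggregate flows $Y_{tsa}=\sum_{\tau\ge t}y^\tau_{tsa}$. Taking action $a$ in state $s$ at time $t$ costs $\phi_{tsa}(Y_{tsa})$.

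**Assumption 1.** Each $\phi_{tsa}:[0,1]\to[-1,1]$ is continuous and strictly increasing.

This is the assumption of [19] with a choice of units. By [19, Thm. 2], an equilibrium is obtained by minimizing over $Q$ the potential

$$
\Phi(Y)=\sum_{t,s,a}\int_0^{Y_{tsa}}\phi_{tsa}(\alpha)\,d\alpha .
$$

The *nonnegative rank* $\operatorname{rank}_+G$ of a matrix $G$ is the least $r$ such that $G(x,b)=\sum_{j=1}^r f_j(x)g_j(b)$ with all $f_j,g_j\ge0$. We use two standard inequalities.

**Lemma 1** ([13, Ch. 9], [12]).

(a) *If $f=\sum_I c_I\prod_{i\in I}b_i$ on $\{\pm1\}^n$ and $p\ge2$, then $\|f\|_p^2\le\sum_I(p-1)^{|I|}c_I^2$.*

(b) *If two events $U,V$ in a product of $K$ finite probability spaces are at Hamming distance at least $\Delta$, then $\Pr(U)\Pr(V)\le e^{-\Delta^2/K}$.*

Part (a) is Bonami's inequality. Part (b) follows from the bounded differences inequality, applied to both tails of the distance to $U$.

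## 3 Approximate models of Markovian network equilibrium

**Definition 1.** A *model of size $r$* consists of a system of $r$ linear inequalities and any number of linear equations, in any number of variables, together with an affine map from its solution set onto a nonempty set $R\subseteq[0,1]^N$. It is *$\epsilon$-accurate* if

$$
\Big|\min_{Y\in R}\Phi(Y)-\min_{Y\in Q}\Phi(Y)\Big|\le\epsilon T
$$

for all costs that satisfy Assumption 1.

A model may depend on the instance in any way, but it may not depend on the costs. It need not be a relaxation or a restriction of $Q$. The constraints (1) form an exact model of size at most $N|\mathbb T|$.

**Lemma 2.** *The following are equivalent.*

(i) *The model is $\epsilon$-accurate.*

(ii) *$|\min_R\langle u,Y\rangle-\min_Q\langle u,Y\rangle|\le\epsilon T$ for all $u\in[-1,1]^N$.*

(iii) *Every point of $Q$ is within $\ell_1$ distance $\epsilon T$ of $R$, and conversely.*

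*Proof.* See Appendix A.1.

### 3.1 Rounding the ending times

The simplest way to shrink (1) is to round each ending time up to a multiple of $\lceil\epsilon T\rceil$, capped at $T$.

**Theorem 1.** *Let $0<\epsilon\le1$. For any instance with at most $m$ ending times, the constraints (1) of the rounded instance form an $\epsilon$-accurate model of size at most $N\min\{m,\lceil1/\epsilon\rceil\}$.*

*Proof.* See Appendix A.2.

### 3.2 A matching lower bound

Rounding makes no use of the transition probabilities. Our main result shows that, in the worst case, no model does much better.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose that $A\ge2$, $m\in[T]$, $N=TSA\ge C$ and*

$$
T,\ S,\ 1/\epsilon\ \ge\ (\ln N)^C .
$$

*Then there is an instance with at most $m$ ending times for which every $\epsilon$-accurate model has size at least*

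$$
N^{1-\gamma}\min\{m,1/\epsilon\}.
$$

*In this instance all players enter at time $1$ in the same state.*

*Proof.* See Appendix A.6.

Theorems 1 and 2 agree, up to $N^\gamma$, in all five parameters $T,S,A,m,\epsilon$. At one end of the tradeoff, take $m=T$ and $\epsilon=1/T$. The program of [19] then has nearly optimal size even among models that may misjudge the optimal value by a full step's cost for every player.

**Remark 1.** The potential is $1$-Lipschitz in $\ell_1$. Hence Theorem 2 also applies to any model that reproduces the aggregate equilibrium flow within $\ell_1$ error $\epsilon T$ for all costs.

**Remark 2.** Counting vertices cannot prove Theorem 2. The convex hull of an $\epsilon T$-net of $Q$ is $\epsilon$-accurate and has at most $(3/\epsilon)^N$ vertices. The logarithm of this number is only $N\log(3/\epsilon)$.

## 4 Lower bounds via nonnegative factorization

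We first exhibit a matrix that is hard to factorize approximately. We then realize it as a table of expected costs in a Markovian network.

### 4.1 A direct sum bound

Let $\Omega=[q]\times\{\pm1\}$. For $\omega=(\ell,\zeta)\in\Omega$ and $b\in\{\pm1\}^q$, put

$$
Z(\omega,b)=\tfrac12(1-\zeta b_\ell)\in\{0,1\}.
$$

We apply $Z$ to tuples coordinatewise. For $x\in\Omega^{K\times k}$ and $b\in(\{\pm1\}^q)^{K\times k}$, define

$$
F(x,b)=\frac1K\sum_{c=1}^K\Big(\sum_{i=1}^kZ(x_{ci},b_{ci})-1\Big)^2. \tag{2}
$$

The square is the one used for the correlation polytope in [5], and $Z$ is the gadget of Sherstov's pattern matrices [15]. Using one term for each $c$ and each value of $(x_{c1},\dots,x_{ck})$ gives $\operatorname{rank}_+F\le K(2q)^k$.

**Theorem 3.** *Let $K,q,L$ and $k\ge2$ be positive integers with $K(2q)^k\le e^L$ and $q\ge3200L^2$. If $F\le G\le F+\frac1{100k}$ entrywise, then*

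$$
\operatorname{rank}_+G\ \ge\ \frac K{L^6}\Big(\frac q{1600L^2}\Big)^k .
$$

*Proof.* See Appendix A.4.

The proof obtains the two factors separately. On the entries where all bits $Z$ vanish, a factorization must rely on terms supported on roughly a $q^{-k}$ fraction of the rows. Concentration of measure then shows that a typical row must meet nearly $K$ such terms.

The first part uses the following lemma. Call $X\subseteq\Omega^n$ *$\kappa$-spread* if $\Pr_{x\in X}[x_J=\omega]\le\kappa^{-|J|}$ for all $J\subseteq[n]$ and $\omega\in\Omega^J$.

**Lemma 3.** *Let $L$ be a positive integer and $\kappa=3200L^2\le q$. Suppose that $X\subseteq\Omega^n$ is $\kappa$-spread and $|X|\ge e^{-L}|\Omega|^n$. Fix $z\in\{0,1\}^n$. Draw $x$ uniformly from $X$, and then draw $b$ uniformly subject to $Z(x,b)=z$. The density $D_z$ of $b$ with respect to the uniform distribution satisfies $\|D_z-1\|_{2L}\le1/6$.*

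*Proof.* See Appendix A.3.

**Remark 3.** Lemma 3 is a variant of the uniform marginals lemma of Göös, Pitassi and Watson [6], whose partition into spread sets we also use. Their lemma takes $q$ polynomial in $n$, whereas here $n$ may be much larger than $q$. Our induction over restrictions follows an idea of Keller, Lifshitz and Marcus [8], and the moment estimate within it follows [7].

### 4.2 A stopping game

Let $T\ge4$ and $T_0=\lfloor T/4\rfloor$. Fix positive integers $H$ and $m'\le T_0$, and distinct primes $n_1,\dots,n_k\in[2q,4q]$. Put

$$
\Lambda=\lfloor T_0/m'\rfloor,\qquad \tau_l=T-(m'-l)\Lambda\quad(0\le l\le m').
$$

**Game 1.** For each $l\in[m']$, a mass $1/m'$ of players with ending time $\tau_l$ enters a common initial state at time $1$. The transitions are as follows.

1. From the initial state, every action leads to a uniformly random *hub* $h\in[H]$.
2. At hub $h$, action $A$ waits there. Action $a\in[A-1]$ departs: it draws $i,j\in[k]$ independently and uniformly, and leads to state $(h,i,j,-aT_0\bmod n_in_j)$.
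3. From state $(h,i,j,v)$, every action leads to $(h,i,j,v+1\bmod n_in_j)$.

The game has at most $18Hk^2q^2$ states. A player decides only when and how to leave the hub. By the Chinese remainder theorem, this decision selects $k$ residues, and the player's position on a cycle remembers two of them. Encoding assignments by cycles of coprime lengths goes back to Stockmeyer and Meyer [16].

**Lemma 4.** *Suppose that $(4q)^k\le T_0(A-1)$ and $6400k^3m'\epsilon\le1$. Let $F$ be given by (2) with $K=Hm'$. If Game 1 has an $\epsilon$-accurate model of size $r$, then some matrix $G$ satisfies $F\le G\le F+\frac1{100k}$ and $\operatorname{rank}_+G\le r+1$. The same holds if unreachable states are added to the game.*

*Proof.* See Appendix A.5.

## 5 Examples with smaller models

Game 1 has random transitions, and its cycles never forget the departure time. The next result shows that both features matter.

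**Theorem 4.** *Suppose that all players enter at time $1$ in the same state.*

(a) *If the transitions are deterministic, there is an exact model of size $2N$.*

(b) *If any two distributions $P_{sa\cdot}$ are within total variation distance $\beta<1$, then for each integer $h\ge1$ there is a model of size at most $(h+1)N$ that is $\epsilon$-accurate with $\epsilon=2\beta^h/((1-\beta)T)$.*

*Proof.* See Appendix A.7.

Thus, with a common start, the overhead caused by heterogeneous ending times is constant for deterministic networks. It is $O(\log(1/\epsilon))$ for fixed $\beta<1$, and it can be nearly $\min\{m,1/\epsilon\}$ in general.

## 6 Conclusion

In the parameter range of Theorem 2, rounding the ending times is nearly optimal in the worst case among models with linear, cost-independent constraints. The result has several limitations. It bounds the size of models and is not a running time bound for arbitrary algorithms. It does not cover semidefinite constraints, which can express the squares in (2) compactly. Finally, it needs polylogarithmically many states and loses a factor $N^\gamma$. We leave open the tradeoff for a fixed number of states.

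## A Appendix

### A.1 Proof of Lemma 2

Given (i), take $\phi_{tsa}(\alpha)=(1-\eta)u_{tsa}+\eta\alpha$ and let $\eta\downarrow0$. This gives (ii).

Given (ii) and $Y\in Q$, the minimax theorem yields

$$
\min_{Y'\in R}\|Y'-Y\|_1=\max_{u\in[-1,1]^N}\ \min_{Y'\in R}\langle u,Y'-Y\rangle\le\epsilon T.
$$

Exchanging $Q$ and $R$ completes (iii). Finally, (iii) implies (i) because $\Phi$ is $1$-Lipschitz in $\ell_1$. ∎

### A.2 Proof of Theorem 1

At most $\min\{m,\lceil1/\epsilon\rceil\}$ ending times remain, and each contributes at most $N$ inequalities. Every player stays at most $\lceil\epsilon T\rceil-1\le\epsilon T$ extra steps.

Given an original flow, extend each commodity by arbitrary actions up to its rounded ending time. Given a rounded flow, let each original commodity follow the policy of its merged commodity and stop at its true ending time. In both cases the aggregate flow changes by at most $\epsilon T$ in $\ell_1$. The claim follows from Lemma 2. ∎

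### A.3 Proof of Lemma 3

Write $x_i=(\ell_i,\zeta_i)$. A *pattern* is a subset of $[n]\times[q]$ whose elements have distinct first coordinates. The set of these coordinates is its *domain*. We identify $\ell$ with the pattern $\{(i,\ell_i):i\in[n]\}$. For a pattern $\beta$, put

$$
\xi_\beta(x)=\mathbf 1[\beta\subseteq\ell]\prod_{i\in\operatorname{dom}\beta}\zeta_i,\qquad
c_\beta=\mathbb E_X\,\xi_\beta,\qquad
W(\beta,d)=\sum_{\beta'\supseteq\beta,\ |\beta'|=|\beta|+d}c_{\beta'}^2 .
$$

Given $x$, the density of $b$ is $\prod_i\big(1+(-1)^{z_i}\zeta_ib_{i\ell_i}\big)$. The Fourier coefficients of $D_z$ are therefore $\pm c_\beta$ on patterns and zero elsewhere. Lemma 1(a) gives

$$
\|D_z-1\|_{2L}^2\le\sum_{d\ge1}(2L)^d\,W(\emptyset,d). \tag{A.1}
$$

Let $\theta=2/\kappa\ge1/q$ and $B=21L$. We claim that, for all $\beta$ and $d$,

$$
W(\beta,d)\le\theta^{2|\beta|}(B\theta)^d. \tag{A.2}
$$

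Since $2LB\theta=84/3200<1/37$, the claim bounds (A.1) by $1/36$, as required.

We prove (A.2) by induction on $d$, for all $\beta$ at once. Summing the spread condition over the signs gives $\mathbb E_X|\xi_\beta|\le\theta^{|\beta|}$. This settles $d=0$.

For $d\ge1$, write $W=W(\beta,d)$ and $f=\sum_\alpha c_{\beta\cup\alpha}\xi_\alpha$. Here and below, $\alpha$ ranges over the patterns of size $d$ whose domain is disjoint from that of $\beta$. Then $W=\mathbb E_X[\xi_\beta f]$. Under the uniform distribution on $\Omega^n$, the functions $\xi_\beta$ and $f$ are independent, so

$$
\mathbb E_X\big[|\xi_\beta|f^{2L}\big]\le e^Lq^{-|\beta|}\,\mathbb Ef^{2L}.
$$

Hölder's inequality now gives

$$
W\le\big(\mathbb E_X|\xi_\beta|\big)^{1-\frac1{2L}}\big(\mathbb E_X[|\xi_\beta|f^{2L}]\big)^{\frac1{2L}}\le\sqrt e\,\theta^{|\beta|}\|f\|_{2L}. \tag{A.3}
$$

For fixed $\ell$, the function $f$ is a multilinear polynomial of degree $d$ in the signs. Its squared coefficients sum to $V(\ell)=\sum_{\alpha\subseteq\ell}c_{\beta\cup\alpha}^2$. Applying Lemma 1(a) and averaging over $\ell$ gives

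$$
\|f\|_{2L}^2\le(2L)^d\,(\mathbb EV^L)^{1/L}. \tag{A.4}
$$

Expand $\mathbb EV^L$ as a sum over $L$-tuples of patterns, and sum out one pattern $\alpha$ at a time. Let $U$ be the union of the other remaining patterns, so that $|U|\le Ld$. Given $U\subseteq\ell$, the event $\alpha\subseteq\ell$ has probability at most $\theta^{|\alpha\setminus U|}$. Grouping by $\alpha\cap U$ and using the induction hypothesis, we get

$$
\begin{aligned}
\sum_\alpha c_{\beta\cup\alpha}^2\,\theta^{|\alpha\setminus U|}
&\le\theta^dW+\sum_{j=1}^d\binom{Ld}{j}\theta^{d-j}\,\theta^{2|\beta|+2j}(B\theta)^{d-j}\\
&\le\theta^dW+\theta^{2|\beta|+2d}(eB)^d,
\end{aligned}
$$

where we used $(1+1/B)^{Ld}\le e^d$. The last expression does not depend on $U$, so it bounds $(\mathbb EV^L)^{1/L}$.

Put $w=W/\theta^{2|\beta|+d}$. Combining this bound with (A.3) and (A.4) gives

$$
w^2\le e(2L)^d\big(w+(eB)^d\big).
$$

If $w>B^d$, it follows that $w\le e(2L)^d(1+e^d)\le(2e(1+e)L)^d<B^d$, a contradiction. This proves (A.2). ∎

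### A.4 Proof of Theorem 3

Put

$$
\delta=\frac1{100k},\qquad \kappa=3200L^2,\qquad \pi=\Big(\frac{\kappa}{2q}\Big)^k,\qquad r=\operatorname{rank}_+G.
$$

We must show that $K\le L^6r\pi$. We may assume that $r\le e^L$, since otherwise $r>K(2q)^k$. The hypotheses give $\pi\ge e^{-L}$, $L\ge8k\ge16$ and $G\le k^2$. Let $\mu$ denote the uniform measure on rows or on columns.

For $z\in\{0,1\}^{K\times k}$, let $\nu_z$ be the uniform distribution on pairs $(x,b)$ with $Z(x,b)=z$. Both of its marginals are uniform. Let $\nu_*$ be the mixture of the $\nu_z$ in which, independently for each $c$, the vector $(z_{c1},\dots,z_{ck})$ has a single $1$ in a uniform position. Then $F=1$ on the support of $\nu_0$, and $F=0$ on the support of $\nu_*$.

*Step 1: rounding the factorization.* Write $G=\sum_{j=1}^rf_jg_j$ with $\max g_j=1$, so that $f_j\le k^2$. Round each positive value of $f_j$ down to a power of two, and replace it by zero if that power is below $\delta/r$. Each $f_j$ now takes at most $1+\log_2(100k^3r)\le3L$ positive values. Splitting into level sets and renaming, we obtain

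$$
\tilde G(x,b)=\sum_{j=1}^{r'}\mathbf 1_{X_j}(x)\,g_j(b),\qquad \tfrac12F-\delta\le\tilde G\le F+\delta,
$$

where $r'\le3Lr\le e^{2L}$ and $0\le g_j\le k^2$.

*Step 2: partitioning the row sets.* Start with $X=X_j$. While $\mu(X)>\pi$, choose a maximal coordinate set $J$ for which some $\omega$ satisfies $\Pr_X[x_J=\omega]\ge\kappa^{-|J|}$. The empty set qualifies, so $J$ exists. Remove the *part* $X'=\{x\in X:x_J=\omega\}$ from $X$.

By maximality, $X'$ is $\kappa$-spread on the coordinates outside $J$. Its density on those coordinates exceeds $(2q/\kappa)^{|J|}\pi\ge e^{-L}$. Since a density is at most one, $|J|<k$.

The process leaves a remainder $X_j^\circ$ with $\mu(X_j^\circ)\le\pi$. Write $\tilde G=G_1+G_2$, where $G_1$ collects the parts and $G_2=\sum_j\mathbf 1_{X_j^\circ}g_j$.

*Step 3: the parts contribute little under $\nu_0$.* Fix a part $X'$ of $X_j$, with its $J$ and $\omega$. Let $\bar g$ be the average of $g_j$ over all $b_J$ with $Z(\omega,b_J)=0$. This is a function of the other coordinates of $b$. For every $z$ with $z_J=0$,

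$$
\mathbb E_{\nu_z}[\mathbf 1_{X'}g_j]=\mu(X')\,\mathbb E[D_z\bar g],
$$

where $D_z$ is the density from Lemma 3 on the coordinates outside $J$. Put $\eta=k^2e^{-2L}$. Hölder's inequality and Lemma 3 give

$$
\big|\mathbb E[D_z\bar g]-\mathbb E\bar g\big|\le\tfrac16\|\bar g\|_{\frac{2L}{2L-1}}\le\tfrac e6(\mathbb E\bar g)^{1-\frac1{2L}}\eta^{\frac1{2L}}\le\tfrac12(\mathbb E\bar g+\eta).
$$

Applying this to both $0$ and $z$ yields $\mathbb E[D_0\bar g]\le3\,\mathbb E[D_z\bar g]+2\eta$.

Under $\nu_*$, the event $z_J=0$ has probability at least $1-|J|/k\ge1/k$. Averaging over this event gives

$$
\mathbb E_{\nu_0}[\mathbf 1_{X'}g_j]\le3k\,\mathbb E_{\nu_*}[\mathbf 1_{X'}g_j]+2\eta\,\mu(X').
$$

We sum over all parts and use $\mathbb E_{\nu_*}\tilde G\le\delta$ to obtain

$$
\mathbb E_{\nu_0}G_1\le3k\delta+2r'\eta\le0.03+6Lk^2e^{-L}\le0.04 .
$$

By Markov's inequality, $G_1\le0.2$ with $\nu_0$-probability at least $0.8$. Since $\tilde G\ge0.49$ on the support of $\nu_0$,

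$$
\Pr_{\nu_0}[G_2\ge0.29]\ge0.8. \tag{A.5}
$$

*Step 4: rectangles on which $F$ is large are small.* Suppose that $F\ge1/4$ on a rectangle $\mathcal X\times\mathcal B$. The distribution $\nu_*$ is a product over $c\in[K]$. Take $(x,b)$ and $(x',b')$ in its support, with $x\in\mathcal X$ and $b'\in\mathcal B$. Then $F(x,b')\ge1/4$ and $F(x',b')=0$. Hence $x$ and $x'$ differ for at least $K/(4k^2)$ values of $c$.

Lemma 1(b) therefore gives $\mu(\mathcal X)\mu(\mathcal B)\le e^{-K/(16k^4)}$. Since $\nu_0$ has uniform marginals,

$$
\nu_0(\mathcal X\times\mathcal B)\le\min\{\mu(\mathcal X),\mu(\mathcal B)\}\le e^{-K/(32k^4)}. \tag{A.6}
$$

*Step 5: counting.* Let $I(x)=\{j:x\in X_j^\circ\}$ and $M=\lfloor4r'\pi\rfloor$. Since $\mathbb E|I(x)|\le r'\pi$, we have $|I(x)|\le M$ with probability at least $3/4$. Together with (A.5), this shows that the rectangles

$$
\{x:I(x)=I\}\times\Big\{b:\sum_{j\in I}g_j(b)\ge0.29\Big\},\qquad1\le|I|\le M,
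$$

have total $\nu_0$-measure at least $0.55$. In particular, $M\ge1$.

There are at most $(r')^M\le e^{2LM}$ such rectangles, and on each of them $F\ge0.29-\delta\ge1/4$. By (A.6),

$$
\frac K{32k^4}\le2LM+1\le3LM\le36L^2r\pi.
$$

Finally, $k\le L/8$ gives $K\le L^6r\pi$. ∎

### A.5 Proof of Lemma 4

Index the $K$ summands of (2) by pairs $(h,l)\in[H]\times[m']$. Since $n_i\ge2q$, we can fix surjections $\chi_i:\mathbb Z\to\Omega$ of period $n_i$.

A player in state $(h,i,j,v)$ at time $t$ has *label* $t-v\bmod n_in_j$, and this label never changes. Departing at time $t$ with action $a$ produces the label $w=t+1+aT_0$, reduced modulo $n_in_j$.

*Costs.* Fix a column $b$ of $F$. Put $\psi_{h0}=0$ and, for $l\ge1$,

$$
\psi_{hl}(i,j,w)=\Big(Z(\chi_i(w),b_{hli})-\frac1k\Big)\Big(Z(\chi_j(w),b_{hlj})-\frac1k\Big).
$$

This number lies in $[-1,1]$ and depends on $w$ only modulo $n_in_j$. Define $u^b\in[-1,1]^N$ as follows.

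- Waiting at a hub costs $1$ at every time $t>T_0$.
- For $\tau_{l-1}<t\le\tau_l$, every action in state $(h,i,j,v)$ costs $\frac12(\psi_{hl}-\psi_{h,l-1})(i,j,t-v)$.
- All other costs are zero.

Consider a player with ending time $\tau_l$ who leaves hub $h$ by time $\tau_0$, with label $w$. The costs on the cycle telescope to $\frac\Lambda2\psi_{hl}(i,j,w)$. Their expectation over $i$ and $j$ is

$$
\frac\Lambda{2k^2}\Big(\sum_{i=1}^kZ(\chi_i(w),b_{hli})-1\Big)^2\ge0. \tag{A.7}
$$

A player who has not left by time $\tau_0\ge3T_0$ pays at least $2T_0$ for waiting, and recovers at most $m'\Lambda\le T_0$ afterwards. Thus every deterministic policy has nonnegative expected cost, and $\langle u^b,Y\rangle\ge0$ on $Q$.

*Flows.* Departures at times $2,\dots,T_0+1$ incur no waiting cost. Their values of $w$ form $T_0(A-1)\ge n_1\cdots n_k$ consecutive integers.

Fix a row $x$ of $F$. By the Chinese remainder theorem, the players at hub $h$ with ending time $\tau_l$ can choose such a departure with $\chi_i(w)=x_{hli}$ for all $i$. Let $Y^x\in Q$ be the resulting aggregate flow. Each pair $(h,l)$ carries mass $1/K$, so (A.7) gives

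$$
\langle u^b,Y^x\rangle=\frac\Lambda{2k^2}F(x,b).
$$

*Factorization.* By Lemma 2, the affine function $\langle u^b,Y\rangle+\epsilon T$ is nonnegative on $R$. The same lemma gives a point $\hat Y^x\in R$ with $\|\hat Y^x-Y^x\|_1\le\epsilon T$. Set

$$
G(x,b)=\frac{2k^2}\Lambda\big(\langle u^b,\hat Y^x\rangle+\epsilon T\big).
$$

Since $\Lambda\ge T/(16m')$, we have

$$
0\le G-F\le\frac{4k^2\epsilon T}{\Lambda}\le64k^2m'\epsilon\le\frac1{100k}.
$$

By the Farkas lemma, an affine function that is nonnegative on the solution set of the model is, on that set, a nonnegative combination of the $r$ slacks and the constant $1$. As in [18], we apply this to the function indexed by $b$ and evaluate at a fixed preimage of $\hat Y^x$. This gives $\operatorname{rank}_+G\le r+1$. ∎

### A.6 Proof of Theorem 2

Let $L=\lceil2\ln N\rceil$ and $q=\lceil(6400L^2)^{2/\gamma}\rceil$. Let $k$ be the largest integer with $(4q)^k\le T_0(A-1)$, and put

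$$
H=\Big\lfloor\frac S{18k^2q^2}\Big\rfloor,\qquad m'=\min\Big\{m,\ T_0,\ \Big\lfloor\frac1{6400k^3\epsilon}\Big\rfloor\Big\}.
$$

We have $k\le\ln N$ and $q=(\ln N)^{O(1/\gamma)}$. For $C$ large enough, the hypotheses therefore give $k\ge2$ and $H,m'\ge1$. The prime number theorem supplies $k$ primes in $[2q,4q]$.

Take Game 1, padded to $S$ states, and an $\epsilon$-accurate model of size $r$. With $K=Hm'$ we have $K(2q)^k\le ST\cdot TA\le e^L$. Lemma 4 and Theorem 3 give

$$
r+1\ge\frac{Hm'}{L^6}\Big(\frac{4q}{6400L^2}\Big)^k\ge\frac{Hm'}{L^6}(4q)^{k(1-\gamma/2)}.
$$

Our choices also satisfy

$$
(4q)^k\ge\frac{TA}{64q},\qquad H\ge\frac S{36k^2q^2},\qquad m'\ge\frac{\min\{m,1/\epsilon\}}{12800k^3}.
$$

Hence $r+1\ge N^{1-\gamma/2}\min\{m,1/\epsilon\}/(\ln N)^{O(1/\gamma)}$. For $N\ge C$ with $C$ large enough, this is at least $2N^{1-\gamma}\min\{m,1/\epsilon\}$, which proves the theorem. ∎

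### A.7 Proof of Theorem 4

Let $s_0$ be the initial state, and let $\rho_t$ be the mass of players with ending time $t$.

(a) Let $X_{tsa}$ be the mass that leaves after taking action $a$ in state $s$ at time $t$. Impose the $2N$ inequalities $0\le X\le Y$ and the equations

$$
\sum_aY_{1sa}=\mathbf 1[s=s_0],\qquad
\sum_aY_{t+1,sa}=\sum_{s',a}P_{s'as}(Y-X)_{ts'a},\qquad
\sum_{s,a}X_{tsa}=\rho_t.
$$

Every point of $Q$ satisfies these constraints with $X_t=y^t_t$ for $t\in\mathbb T$ and $X_t=0$ otherwise.

Conversely, for deterministic transitions a solution is an ordinary flow in an acyclic network. It decomposes into paths from $s_0$, and the paths that end at time $\tau$ have total mass $\rho_\tau$. These paths form a feasible flow $y^\tau$.

(b) Introduce a unit flow $\bar y$ from $s_0$ with horizon $T$. In (1), substitute $y^\tau_t=\rho_\tau\bar y_t$ for all $t\le\tau-h$. At most $(h+1)N$ inequalities remain, and $R\subseteq Q$.

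Fix $u\in[-1,1]^N$. Let $v_t^\tau$ be the optimal cost-to-go for ending time $\tau$, with $v^\tau_{\tau+1}=0$. We use the span $\operatorname{sp}(v)=\max v-\min v$, as in [14, Sec. 6.6].

The expectations of $v$ under any two distributions $P_{sa\cdot}$ differ by at most $\beta\operatorname{sp}(v)$. Consequently $\operatorname{sp}(v_t^T)\le2/(1-\beta)$ for all $t$, and each step of backward induction contracts $\operatorname{sp}(v_t^T-v_t^\tau)$ by the factor $\beta$. For $\tau>h$, this gives

$$
\operatorname{sp}\big(v^T_{\tau-h+1}-v^\tau_{\tau-h+1}\big)\le\frac{2\beta^h}{1-\beta}.
$$

Let commodity $\tau$ follow the optimal policy for horizon $T$ through time $\tau-h$, and its own optimal policy afterwards. This is feasible in the model, and it loses at most the displayed span per unit mass. Commodities with $\tau\le h$ lose nothing. Lemma 2 completes the proof. ∎

## References

[1] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

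[2] G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

[3] D. Calderone and S. S. Sastry. Markov decision process routing games. *ICCPS*, 2017.

[4] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[6] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[7] S. Janson, K. Oleszkiewicz and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142, 2004.

[8] N. Keller, N. Lifshitz and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

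[9] P. K. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

[10] M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

[11] M. Liu. Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631, 2026.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

[16] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[17] H. R. Tiwary, S. Weltge and R. Zenklusen. Extension complexities of Cartesian products involving a pyramid. arXiv:1702.01959, 2017.

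[18] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

[19] Y. Yu, D. Calderone, S. H. Q. Li, L. J. Ratliff and B. Açıkmeşe. Variable demand and multi-commodity flow in Markovian network equilibrium. arXiv:1901.08731, 2019.
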